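\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\newcommand{\pto}{\overset{P}{\longrightarrow}}
\newcommand{\G}{\mathbb{G}}

\begin{document}

\title{An elementary proof of double robustness in interpretable meta-analysis of model performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Steingrimsson, Wen, Voter, and Dahabreh proposed an estimator of the area under the ROC curve in a target population that is consistent when either an outcome model or a participation model is correct. Their proof rests on four earlier results about sums over pairs of observations with fitted nuisance functions. We give a short proof that uses none of them. A random sign argument shows that each fitted function is close to its limit, on average, at the observed covariates. The triangle inequality then removes the fitted functions from the estimator, and four conditional means finish the proof. The same means give the identifiability results. We also make explicit two conventions that the theorem needs, and show that one of them can be relaxed.
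\end{abstract}

\section{Introduction}

A prediction model is often evaluated in studies whose participants differ from the people for whom it is intended. Steingrimsson et al.~\cite{source} showed how to combine such studies with covariate data from a target population to estimate sensitivity, the area under the receiver operating characteristic curve (AUC), and related measures in that population. Their main asymptotic result, Theorem~4 of \cite{source}, is that their augmented estimator of the AUC is doubly robust.

The difficulty in proving this is that the estimator sums over pairs of observations, and each term involves up to four fitted values computed from the same sample. The regularity hypothesis, stochastic equicontinuity, concerns only ordinary averages of one nuisance function at a time. The proof in \cite{source} bridges the gap with four results of Li et al.~\cite{li}. It adapts their two consistency theorems for the weighting and outcome model estimators, invokes a lemma on equicontinuity of products over pairs, and invokes a further lemma to obtain convergence of the fitted double sums. The two cases of correct specification are treated separately.

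Doubly robust estimators of pairwise parameters have also been developed for verification bias \cite{rfs} and for causal effects \cite{mao}. Other work on evaluating classifiers under covariate shift \cite{steam,dramatic,zou,shi} uses different estimators or assumptions. Cross-fitting over pairs \cite{et} avoids reusing observations, but it changes the estimator.

In this manuscript we prove the theorem directly, with no limit theory for double sums that contain fitted functions. The main step is Lemma~\ref{lem}, which concerns a single function of a single observation. After that step, the two cases of correct specification are handled together.

The tools are classical. Symmetrization with a second sample and random signs comes from \cite{vc,gz}. Centering at a median is the device behind the weak symmetrization inequalities \cite{loeve}, and bounding a sum of squares by a randomly signed sum goes back to Paley and Zygmund \cite{pz}. The law of large numbers for a fixed kernel is Hoeffding's \cite{hoeffding}. The cancellation of conditional means is the usual one for augmented weighting \cite{rrz}, and it appears in longer form in \cite{source}. We prove each of these in the form we use. Our contribution is the route through them.

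\section{Data and target parameters}

We use the setting of \cite{source}. Let $X$ be a covariate vector and $Y$ a binary outcome. Let $S\in\{1,\ldots,K\}$ label the source studies, let $S=0$ label the target population, and put $R=I(S\ne0)$. The triples $(X_i,S_i,Y_i)$, $i=1,\ldots,n$, are independent and identically distributed, and $Y_i$ is observed only when $R_i=1$. Two assumptions are in force throughout:
\begin{enumerate}
\item[A1] Conditional exchangeability: $Y$ and $R$ are independent given $X$.
\item[A2] Positivity: $\pi(X)=\Pr[R=1|X]$ is positive almost surely given $R=0$.
\end{enumerate}
Since $\Pr[\pi(X)=0,R=1]=0$, A2 gives $\pi(X)>0$ almost surely. The nuisance functions are
\[
m(X)=\Pr[Y=1|X,R=1],\qquad w(X)=\frac{1-\pi(X)}{\pi(X)}.
\]

The prediction model is built on independent data, so we condition on it and write it as $h(X)$. For $y\in\{0,1\}$ let $T_y=I(R=0,Y=y)$. For a function $k$ with values in $[0,1]$ and indices $i\neq j$, let $\tau(k)=\E[T_{1i}T_{0j}k(X_i,X_j)]$. With $k_h(x,x')=I(h(x)>h(x'))$, the sensitivity at a cut-point $c$ and the AUC in the target population are
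\begin{equation}\label{targets}
\psi_{sens}=\frac{\E[T_1I(h(X)>c)]}{\E[T_1]},\qquad
\psi_{auc}=\frac{\tau(k_h)}{\tau(1)}.
\end{equation}
Whenever we discuss one of these parameters, its denominator is assumed positive.

\section{Identifiability of sensitivity and the AUC}

Let $\mu$, with values in $[0,1]$, and $\omega$, with values in $[0,\infty)$, be candidates for $m$ and $w$. Write $\mu_1=\mu$ and $\mu_0=1-\mu$, and define $m_1,m_0$ in the same way. Suppressing the argument $X$, we define three companions of $T_y$ and record the conditional means that follow from A1:
\begin{equation}\label{means}
\begin{aligned}
T_y&=(1-R)\,I(Y=y), &\qquad \E[T_y|X]&=(1-\pi)\,m_y,\\
A_y&=R\omega\,I(Y=y), & \E[A_y|X]&=\pi\omega\,m_y,\\
B_y&=(1-R)\,\mu_y, & \E[B_y|X]&=(1-\pi)\,\mu_y,\\
C_y&=R\omega\,\mu_y, & \E[C_y|X]&=\pi\omega\,\mu_y.
\end{aligned}
\end{equation}
Only $T_y$ is unobserved. The next statement contains Theorems~1 and~2 of \cite{source}; its proof is in Appendix~\ref{app:id}.

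\begin{theorem}\label{thm:id}
Assume A1 and A2, and take $(\mu,\omega)=(m,w)$. Both ratios in \eqref{targets} are unchanged if $T$ is replaced throughout by $B$ (the outcome model representation) or throughout by $A$ (the weighting representation).
\end{theorem}

\section{Estimation of sensitivity and the AUC in the target population}

Define
\[
d_{ij}(k)=(A_{1i}A_{0j}+B_{1i}B_{0j}-C_{1i}C_{0j})\,k(X_i,X_j),\qquad
U_n(k)=\frac1{n(n-1)}\sum_{i\ne j}d_{ij}(k).
\]
A hat on $A$, $B$, $C$, or $U_n$ means that $(\mu,\omega)$ is replaced by fitted functions $(\widehat m,\widehat w)$. The doubly robust estimators of \cite{source} are
\[
\widehat\psi_{sens,dr}
=\frac{\sum_i(\widehat A_{1i}+\widehat B_{1i}-\widehat C_{1i})I(h(X_i)>c)}
{\sum_i(\widehat A_{1i}+\widehat B_{1i}-\widehat C_{1i})},
\qquad
\widehat\psi_{auc,dr}=\frac{\widehat U_n(k_h)}{\widehat U_n(1)}.
\]

Write $Pf$ for the integral of $f$ against the law of $X$, and let $\G_n(f)=n^{-1/2}\sum_i\{f(X_i)-Pf\}$. For integrable functions $f_\theta$ indexed by a subset $\Theta$ of a Euclidean space, stochastic equicontinuity of $\{\G_n(f_\theta)\}$ has its usual meaning \cite{andrews}: for all $t>0$,
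\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr[\Omega_n(\delta)>t]=0,
\qquad\text{where }\ \Omega_n(\delta)=\sup_{|\theta-\theta'|\le\delta}|\G_n(f_\theta-f_{\theta'})|.
\]
As in \cite{source}, measurability is taken for granted. In a statement such as $\widehat m(X)\pto m(X)$, the argument $X$ is a new draw, independent of the data. Pointwise, uniform, and $L^p$ convergence in probability all imply this form of convergence. The regularity hypothesis of Theorem~4 of \cite{source} is:
\begin{enumerate}
\item[A3] The fitted probability $\widehat m=m(\cdot\,;\widehat\theta_1)$ and the fitted odds $\widehat w=w(\cdot\,;\widehat\theta_2)$ come from parametric models for which $\{\G_n(m(\cdot\,;\theta_1))\}$ and $\{\G_n(w(\cdot\,;\theta_2))\}$ are stochastically equicontinuous.
\end{enumerate}
Two conventions are not written in that statement:
\begin{enumerate}
\item[A4] The estimates $\widehat\theta_1$ and $\widehat\theta_2$ are bounded in probability.
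\item[A5] The fitted functions have nonrandom limits, $\widehat m(X)\pto m^*(X)$ and $\widehat w(X)\pto w^*(X)$, with $\E[Rw^*(X)]<\infty$.
\end{enumerate}
A4 is automatic if the parameter estimates converge or the parameter spaces are bounded. A5 is used throughout Appendix~C of \cite{source}, which introduces $m^*$ and $w^*$ and takes expectations involving them. The theorem is false if either convention is simply omitted (Appendix~\ref{app:ex}). No smoothness in $\theta$ and no bound on the weights is assumed.

The following is Theorem~4 of \cite{source}, together with the conclusion of its Theorem~3 under the same conditions. We prove it in Appendix~\ref{app:cons}.

\begin{theorem}\label{thm:main}
Assume A1--A5. If $m^*=m$ or $w^*=w$ almost surely, then $\widehat\psi_{auc,dr}\pto\psi_{auc}$ and $\widehat\psi_{sens,dr}\pto\psi_{sens}$.
\end{theorem}

\section{Relaxing the convergence assumption for the misspecified model}

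The argument in \cite{source} needs the misspecified fit to have a limit. Our method also covers fits that never settle down. The next result, proved in Appendix~\ref{app:relax}, plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:relax}
Assume A1--A4. Then $\widehat\psi_{auc,dr}\pto\psi_{auc}$ if either (i) $\widehat w(X)\pto w(X)$, or (ii) $\widehat m(X)\pto m(X)$ and $P\widehat w=O_P(1)$.
\end{theorem}

\section{Discussion}

The proof is short because each term of the estimator is a bounded function of the pair times one factor for each observation. Errors in those factors can be bounded in absolute value, one observation at a time. Stochastic equicontinuity appears to control only signed averages of the errors, but Lemma~\ref{lem} shows that it controls their absolute values as well. No uniform law over pairs and no preservation result for products is then needed.

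Assumptions A3 and A4 enter the proof of Theorem~\ref{thm:main} only through that lemma. The conclusion therefore holds for any fitted probability and odds, parametric or not, whose mean absolute deviations from $m^*$ and $w^*$ over the sample tend to zero in probability. Our bounds are also uniform in $k$, so $\widehat\psi_{auc,dr}-\psi_{auc}\pto0$ even if the independently trained model $h$ changes with $n$. We have not addressed rates of convergence or limiting distributions.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of identifiability}\label{app:id}

\noindent\textbf{Proof of Theorem \ref{thm:id}:}
Since $\pi w=1-\pi$, the four conditional means in \eqref{means} coincide. By independence of the observations, each expectation in \eqref{targets} depends on $T_y$ only through $\E[T_y|X]$. \qed

\section{Consistency}\label{app:cons}

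For a function $u$ of one observation, with value $u_i$ at observation $i$, write $\|u\|_n=n^{-1}\sum_i|u_i|$. We use the Paley--Zygmund inequality: if $W\ge0$ and $0<\E W^2<\infty$, then $\Pr[W\ge\frac12\E W]\ge(\E W)^2/(4\E W^2)$. It follows by applying Cauchy--Schwarz to $\frac12\E W\le\E[W I(W\ge\frac12\E W)]$.

\begin{lemma}\label{lem}
If $\{\G_n(f_\theta)\}$ is stochastically equicontinuous, $\widehat\theta=O_P(1)$, and $f_{\widehat\theta}(X)\pto f^*(X)$, then $\|f_{\widehat\theta}-f^*\|_n\pto0$.
\end{lemma}

\begin{proof}
Draw copies $X_1',\ldots,X_n'$ of $X$ and fair signs $\sigma_1,\ldots,\sigma_n$, independent of each other and of the data. For a function $g$, put
\[
Z(g)=n^{-1/2}\sum_i\sigma_i\{g(X_i)-g(X_i')\}.
\]

\emph{Lower bound.} Let $g$ be any function determined by the data, and condition on the data. Let $\nu$ be the smallest median of $g(X_1')$, and put
\[
Q=\frac1n\sum_i\{g(X_i)-\nu\}^2,\qquad V=\frac1n\sum_i\{g(X_i)-g(X_i')\}^2 .
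\]
Each term of $V$ is at least the matching term of $Q$ with probability at least $1/2$. The terms of $Q$ for which this fails have expected total at most $Q/2$, so Markov's inequality gives $V\ge Q/4$ with probability at least $1/3$. Given also the $X_i'$, we have $\E Z(g)^2=V$ and $\E Z(g)^4\le3V^2$, so $Z(g)^2\ge V/2$ with probability at least $1/12$. Thus $Z(g)^2\ge Q/8$ with probability at least $1/36$ given the data, and for $t>0$,
\begin{equation}\label{lower}
\Pr[Q>8t^2]\le36\Pr[|Z(g)|>t].
\end{equation}

\emph{Upper bound.} Exchange $X_i$ and $X_i'$ whenever $\sigma_i=-1$. Each of the two resulting samples is distributed as $X_1,\ldots,X_n$, and $Z$ is the difference of their empirical processes. Hence
\begin{equation}\label{upper}
|Z(f_\theta-f_{\theta'})|\le\Omega_n^+(\delta)+\Omega_n^-(\delta)
\qquad\text{for all }|\theta-\theta'|\le\delta,
\end{equation}
where $\Omega_n^+(\delta)$ and $\Omega_n^-(\delta)$ each have the law of $\Omega_n(\delta)$.

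\emph{Conclusion.} Take $g=f_{\widehat\theta}-f^*$, and cut $\Theta$ by a regular grid into cells of diameter at most $\delta$. Call a cell good if $f^*$ is an almost sure limit of functions $f_{\theta'}$ with $\theta'$ in the cell. On any other cell $P\min(1,|f_\theta-f^*|)$ is bounded away from zero, so the chance that it contains $\widehat\theta$ tends to zero. A bounded set meets finitely many cells, so $\widehat\theta$ lies in a good cell with probability tending to one. On that event, setting $\theta=\widehat\theta$ in \eqref{upper} and letting $f_{\theta'}\to f^*$ gives the same bound for $|Z(g)|$ almost surely. As $\delta$ is arbitrary, $Z(g)\pto0$, and \eqref{lower} gives $Q\pto0$. Finally, $\Pr[|\nu|>t]\le2\Pr[|g(X_1')|>t]\to0$, and $\|g\|_n\le\sqrt Q+|\nu|$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
\emph{Fixed functions.} Let $(\mu,\omega)$ be nonrandom, with $\E[R\omega]<\infty$ and with $\mu=m$ or $\omega=w$. If $\omega=w$, then \eqref{means} shows that $A_y$ has the conditional mean of $T_y$, and $B_y$ that of $C_y$. If $\mu=m$, the same holds with $A$ and $B$ interchanged. In either case, conditioning on $(X_i,X_j)$ cancels two of the three products in $d_{ij}(k)$ and leaves $\E d_{ij}(k)=\tau(k)$.

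An ordered pair shares an index with $4n-6$ ordered pairs, so the average of the terms $d_{ij}(k)I(|d_{ij}(1)|\le M)$ has variance at most $4M^2/n$. Therefore
\begin{equation}\label{lln}
\E|U_n(k)-\tau(k)|\le 2M/\sqrt n+2\E\big[|d_{12}(1)|\,I(|d_{12}(1)|>M)\big].
\end{equation}
As $d_{12}(1)$ is integrable, $U_n(k)\pto\tau(k)$.

\emph{Fitted functions.} Replacing $(\mu,\omega)$ by $(\widehat m,\widehat w)$ changes each of $A_y,B_y,C_y$ by at most $|\widehat w-\omega|+(1+R\omega)|\widehat m-\mu|$. Let $\Delta$ be the sample average of this bound. Since $|\widehat m-\mu|\le1$, for every $M>0$,
\begin{equation}\label{delta}
\Delta\le\|\widehat w-\omega\|_n+(1+M)\|\widehat m-\mu\|_n+\|R\omega I(\omega>M)\|_n .
\end{equation}
Each of the three products in $d_{ij}$ has the form $u_iv_j$ with $0\le u,v\le1+R\omega$, and
\[
\frac1{n^2}\sum_{i,j}|\widehat u_i\widehat v_j-u_iv_j|
\le\|\widehat u-u\|_n\|\widehat v\|_n+\|u\|_n\|\widehat v-v\|_n .
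\]
Adding the three bounds and using $n^2\le2n(n-1)$ gives the deterministic inequality
\begin{equation}\label{replace}
|\widehat U_n(k)-U_n(k)|\le6\Delta\,(\Delta+2+2\|R\omega\|_n).
\end{equation}

Now take $(\mu,\omega)=(m^*,w^*)$. The first two terms of \eqref{delta} vanish by Lemma~\ref{lem}. The third converges to $\E[Rw^*I(w^*>M)]$, which is arbitrarily small for large $M$. So $\Delta\pto0$, and \eqref{replace} gives $\widehat U_n(k)\pto\tau(k)$. Taking $k=k_h$ and $k=1$ proves the claim for the AUC.

For sensitivity, removing the hats changes the numerator and the denominator, each divided by $n$, by at most $3\Delta$. Since $A_1+B_1-C_1$ has the conditional mean of $T_1$, the ordinary law of large numbers finishes the proof. \qed

\section{Additional results on the regularity conditions}

\subsection{A misspecified fit with no limit}\label{app:relax}

\noindent\textbf{Proof of Theorem \ref{thm:relax}:}
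Let $f_{\widehat\theta}$ be $\widehat m$ in case (i) and $\widehat w$ in case (ii). Append $Pf_\theta$ to $\theta$ as an extra coordinate. Distances can only increase, so equicontinuity is preserved, and $\widehat\theta$ is still $O_P(1)$. Choose one point in each nonempty grid cell of diameter at most $\delta\le1$. Let $\widetilde\theta$ be the point chosen in the cell of $\widehat\theta$, and put $g=f_{\widehat\theta}-f_{\widetilde\theta}$.

The sample mean of $g$ is at most $\delta+\Omega_n(\delta)$ in absolute value and lies within $\sqrt Q$ of $\nu$. Together with \eqref{lower} and \eqref{upper}, this gives
\[
\|g\|_n\le2\sqrt Q+\delta+\Omega_n(\delta),\qquad
\Pr[Q>32t^2]\le72\Pr[\Omega_n(\delta)>t].
\]
Hence $\lim_{\delta\downarrow0}\limsup_n\Pr[\|g\|_n>t]=0$ for all $t>0$.

Take $(\mu,\omega)=(f_{\widetilde\theta},w)$ in case (i) and $(\mu,\omega)=(m,f_{\widetilde\theta})$ in case (ii). For fixed $\delta$, this pair lies in a fixed finite set with probability as close to one as we wish. Limits that hold for each nonrandom pair therefore hold for this one. In particular $U_n(k)\pto\tau(k)$ by \eqref{lln}; note that $\E[Rw]=\Pr[R=0]$ is finite. By \eqref{delta} and Lemma~\ref{lem} applied to the correct model, we have in the two cases
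\begin{align*}
\text{(i)}\quad&\Delta\le(1+M)\|g\|_n+\E[RwI(w>M)]+o_P(1), & \|R\omega\|_n&\le1+o_P(1);\\
\text{(ii)}\quad&\Delta\le\|g\|_n+o_P(1), & \|R\omega\|_n&\le P\widehat w+1+o_P(1).
\end{align*}
Insert these bounds in \eqref{replace} and let $n\to\infty$, then $\delta\downarrow0$, then $M\to\infty$. This gives $\widehat U_n(k)\pto\tau(k)$ for $k=k_h$ and $k=1$. \qed

\subsection{The two conventions cannot be omitted}\label{app:ex}

In both examples $h(x)=x$, and $R$ and $Y$ are fair coins with $Y$ independent of $(X,R)$, so $m=1/2$.

\emph{Omitting A4.} Let $X$ be uniform on $[0,1]$ and independent of $R$, so that $w=1$ and $\psi_{auc}=1/2$. Take $\widehat m=1/2$. Let $\theta_2\in\mathbb N$ enumerate the indicators of finite unions of intervals with rational endpoints. Then $\Omega_n(\delta)=0$ for $\delta<1$, so A3 holds. Let $\widehat w$ be the first such indicator that equals one outside a set of length at most $1/n$ and satisfies $\widehat w(X_i)=I\{Y_i=I(X_i>1/2)\}$ whenever $R_i=1$. Then A5 holds and both limits are correct. However, the law of large numbers for the three products gives
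\[
\widehat\psi_{auc,dr}\pto\frac{1/64+1/32-1/128}{1/64+1/16-1/64}=\frac58 .
\]
At $c=1/2$ the sensitivity estimator tends to $3/4$, whereas $\psi_{sens}=1/2$. So Theorem~3 of \cite{source}, which is printed without regularity conditions, also needs some.

\emph{Omitting A5.} Let $X$ be binary, with mean $1/2$ given $R=1$ and mean $1/4$ given $R=0$, so that $\psi_{auc}=3/16$. Use the models $m(x;\theta_1)=\theta_1$ and $w(x;\theta_2)=1/\theta_2$ with parameters in $(0,1]$. Their empirical processes vanish, so A3 and A4 hold. Take $\widehat m=(1+n^{-1/8})/2$, which is consistent, and $\widehat w=n$. Up to a term bounded by one, the summand of $\widehat U_n(k)$ is
\[
n^2R_iR_j\big\{Y_i(1-Y_j)-\tfrac14+\tfrac14n^{-1/4}\big\}k(X_i,X_j).
\]
The bounded terms $R_iR_j\{Y_i(1-Y_j)-\frac14\}k(X_i,X_j)$ have mean zero, so their average is $O_P(n^{-1/2})$. Hence $4n^{-7/4}\widehat U_n(k)\pto\E[R_1R_2k(X_1,X_2)]$, and $\widehat\psi_{auc,dr}\pto1/4\ne3/16$.

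\end{document}
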